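# One-Time Preprocessing for Distributed Optimization Beyond Quadratic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

For distributed least squares, one preprocessing step gives a convergence rate free of the condition number, and no $d\times d$ matrix has to be sent afterwards. We ask which other losses share this property. In our model, preprocessing publishes a summary of the $n\times d$ data matrix, the rows otherwise stay on their machines, and a convex regularizer is announced later. For $\ell_p$ loss the answer changes exactly at $p=2$.

For every rational $p\ge2$, one weighted set of $\mathrm{poly}(d)$ rows approximates the Hessian at all points simultaneously. Every regularized problem can then be solved to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ rounds, with each of the $N$ workers sending $O(d\log N)$ bits per round. For irrational $p>2$ and a prescribed $\epsilon$, $\mathrm{poly}(d)(n/\epsilon)^\gamma$ rows give $O(\log(n/\epsilon))$ rounds, for any fixed $\gamma>0$.

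For $1\le p<2$, and for the logistic and Huber losses, even a summary of size $cn/d$ does not have this effect. When $n\ge d^2$, every $T$-round protocol that reaches a suitable inverse-polynomial accuracy must send $\Omega(d^2/T^6)$ bits. Finally, among losses whose second derivative is semialgebraic and monotone on each half-line, we determine which have a small summary approximating all Hessians.

## 1. Introduction

The randomized method of multipliers (RDMM) of Candès, Jiang and Pilanci preprocesses a least squares problem once, so that a single worker holds a spectral approximation of the Hessian. Later solves converge at a rate independent of the condition number. The method depends on the Hessian being constant. For a general loss $\varphi$, the Hessian of

$$f(x)=\sum_{j=1}^n\varphi(a_j^\top x)$$

is $A^\top \mathrm{diag}(\varphi''(Ax))A$, and its weights can change by unbounded factors as $x$ moves. Those authors point out that logistic regression reduces to a sequence of weighted least squares problems. Each new set of weights, however, calls for new preprocessing. In this paper we study when one preprocessing step is enough.

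We work in the following model. The loss $\varphi\ge0$ is convex, and the rows $a_j$ of a matrix $A\in\mathbb R^{n\times d}$ of full column rank are split arbitrarily among $N\ge2$ workers.

- **Preprocessing.** A procedure that sees all of $A$ publishes a *summary of size $M$*. This is an arbitrary string of $M$ bits, together with at most $M$ rows of $A$ whose indices are determined by the string.
- **Query.** A closed convex function $g$ and a number $\Delta$ are announced. It is promised that $F=f+g$ has a minimizer $x^*$ with $f(x^*)\le\Delta$.
- **Rounds.** In each round every worker broadcasts a message of predetermined length. Local computation is unrestricted, and public randomness is allowed. The output $\hat x$ is computed from public information and must satisfy $F(\hat x)\le F(x^*)+\epsilon\Delta$.

A response vector is treated as a column of $A$ whose coefficient is fixed by $g$. Since $g$ arrives after preprocessing, the summary cannot simply contain the answer.

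The table summarizes our results for messages of nearly linear length. Constants and exponents may depend on $p$ and $\gamma$.

| Loss | Summary size | Rounds |
|---|---|---|
| $\ell_p$, rational $p\ge2$ | $\mathrm{poly}(d)\log n$ | $O(\log(1/\epsilon))$ for all $\epsilon$ |
| $\ell_p$, real $p>2$ | $\mathrm{poly}(d)(n/\epsilon)^\gamma$ | $O(\log(n/\epsilon))$ for a prescribed $\epsilon$ |
| $\ell_p$ with $1\le p<2$, logistic, Huber | up to $cn/d$, with $n\ge d^2$ | at least $d^{1/7-o(1)}$ for $\epsilon=n^{-O(1)}$ |

The positive results assume nothing about the conditioning or distribution of the data, and $g$ need not be smooth or strongly convex. The negative result applies to all protocols in the model.

## 2. Related Work

For quadratic loss, preconditioning by a sketch or a local sample is well understood (Shamir et al., 2014; Pilanci & Wainwright, 2016; Candès et al.). Extensions to other losses give rates that depend on a ridge parameter (Hendrikx et al., 2020) or on the ratio $\sup\varphi''/\inf\varphi''$ (Alimisis et al., 2021). This ratio is infinite for every $\ell_p$ loss with $p\neq2$. Subspace embeddings for $\ell_p$ avoid such parameters, but on their own they cost $\mathrm{poly}(1/\epsilon)$. Ghadiri et al. (2024) give distributed versions for $p<2$.

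The closest work is on high-accuracy regression by iterative refinement (Adil et al., 2019; 2021; Jambulapati et al., 2024). The last two papers sparsify the Bregman divergence centered at the current iterate, so every iteration draws a new set of rows. We show that for rational $p\ge2$ one set serves every center, which to our knowledge has not been observed before. Our lower bound shows that for $p<2$ no small fixed summary can replace the resampling.

Several ingredients are borrowed. The lifting of rows to polynomial features follows Schechtman (2011), who used it to preserve $\ell_p$ norms for even $p$. Our iteration is the Bregman gradient method (Lu et al., 2018). Quantizing over a shrinking region goes back to Tsitsiklis & Luo (1987), and Alimisis et al. (2021) combine it with preconditioning.

On the lower bound side, Arjevani & Shamir (2015) treat many rounds under a span assumption, and one round without it. We allow arbitrary messages, many rounds and a summary computed from all the data. The induction follows the pattern of pointer chasing (Nisan & Wigderson, 1993), with Gaussian matrices in place of pointers.

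## 3. Lower Bound For Flat-Tailed Losses

Write $\psi(u,z)=\varphi(u+z)+\varphi(u-z)-2\varphi(u)\ge0$.

**Definition 1.** The loss $\varphi$ has a *flat tail* if there are constants $c_1,c_2,c_3,u_0>0$ and a sign $\varsigma\in\{\pm1\}$ such that, for all $|z|\le1$ and $u\ge u_0$,

$$\psi(0,z)\ge c_1z^2,\qquad \psi(\varsigma u,z)\le c_2u^{-c_3}z^2 .$$

Examples are $|t|^p$ with $1\le p<2$, and the logistic, Huber and exponential losses.

**Theorem 1** (Lower Bound). *Let $\varphi$ have a flat tail. There are an absolute constant $c>0$ and a constant $C=C(\varphi)$ with the following property. Let $n\ge d^2$, $N=2$ and $\epsilon=n^{-C}$. Suppose a scheme uses a summary of size $M\le cn/d$, followed by $T\ge1$ rounds carrying $B\ge1$ bits in total. If it answers each query with probability at least $2/3$ on every matrix with entries bounded by $n^C$, then*

$$B>c\,d^2/T^6 .$$

*In particular, messages of $d\,\mathrm{polylog}(d)$ bits force $T\ge d^{1/7-o(1)}$.*

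The hard matrix contains many independent linear systems, and the flat tail lets a query switch off all but one. Set

$$L=T+1,\qquad k=\Big\lfloor\frac{d-3}{L+1}\Big\rfloor,\qquad r_0=\Big\lfloor\frac{n-d}{2Lk}\Big\rfloor .$$

The variable is $x=(\xi,y_0,\dots,y_L)$, with $\xi\in\mathbb R^3$ and $y_t\in\mathbb R^k$. Draw independent standard Gaussian $k\times k$ matrices $G^j_t$ for $j\le r_0$ and $1\le t\le L$. Group $j$ consists of the $2Lk$ linear forms

$$\varsigma\tau\,(\xi_1-2j\xi_2+j^2\xi_3)\ \pm\ \theta\,\big(y_t-G_t^jy_{t-1}/\sqrt k\big)_l,\qquad t\le L,\ l\le k, \tag{1}$$

where $\theta=1/(4n)$ and $\tau=n^{O(1)}$. Worker 1 holds the rows with odd $t$, and worker 2 those with even $t$.

Query $i$ fixes $\xi=(i^2,i,1)$, so the first term in (1) becomes $\varsigma\tau(i-j)^2$. Every group other than $i$ then lies in the flat tail, and the workers must approximate $G^i_L\cdots G^i_1y_0$. Appendix B shows that this is expensive even with the summary.

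## 4. Algorithm For $\ell_p$ Loss

### 4.1. One-Time Preprocessing

Let $D_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$ denote the Bregman divergence. The next definition plays the role of the stable decomposition in RDMM.

**Definition 2.** A summary is *$\kappa$-stable* on a closed convex set $\Omega\ni0$ if it determines $\Omega$ and a differentiable convex function $h$ such that $D_h\le D_f\le\kappa D_h$ on $\Omega\times\Omega$. When $\Omega$ is not mentioned, it is $\mathbb R^d$.

We use two known facts about a $D$-dimensional subspace $E\subset\mathbb R^n$ and an exponent $0<\nu\le2$.

**(E1)** For $0<\delta\le1/2$ there are weights $\lambda_j\ge0$, at most $C_\nu\delta^{-2}D\log^{O(1)}(2D/\delta)$ of them nonzero, such that $\sum_j\lambda_j|z_j|^\nu=(1\pm\delta)\sum_j|z_j|^\nu$ for all $z\in E$. See Jambulapati et al. (2024) for this form and its history. For $\nu=2$, $O(D/\delta^2)$ nonzero weights suffice (Batson et al., 2012).

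**(E2)** $\sum_j\sup_{z\in E\setminus\{0\}}|z_j|^\nu/\|z\|_\nu^\nu\le D$ (Lewis, 1978; Schechtman & Zvavitch, 2001).

**Theorem 2** (One Sample For All Hessians). *Let $\varphi(t)=|t|^p$ with $p\ge2$ rational. Write $p/2=q/s$ in lowest terms, and let $D=\binom{d+q-1}{q}$. For every $A$ and $0<\delta\le1/2$ there are weights $\lambda_j\in[0,2n]$, at most $C_p\delta^{-2}D\log^{O(1)}(2D/\delta)$ of them nonzero, such that $f_\lambda(x)=\sum_j\lambda_j|a_j^\top x|^p$ satisfies*

$$(1-\delta)\nabla^2f(x)\preceq\nabla^2f_\lambda(x)\preceq(1+\delta)\nabla^2f(x)\qquad\text{for all }x\in\mathbb R^d. \tag{2}$$

*For even integers $p$, $O(d^{p/2}/\delta^2)$ nonzero weights suffice.*

*Proof.* Since $p-2=2(q-s)/s$,

$$\frac{y^\top\nabla^2f(x)\,y}{p(p-1)}=\sum_j|a_j^\top x|^{p-2}(a_j^\top y)^2=\sum_j\big|(a_j^\top x)^{q-s}(a_j^\top y)^s\big|^{2/s}. \tag{3}$$

The expression inside the last absolute value is a homogeneous polynomial of degree $q$ in $a_j$. As $x$ and $y$ vary, its vector of values therefore stays in one subspace of $\mathbb R^n$ of dimension at most $D$.

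Add the all-ones vector to this subspace and apply (E1) with $\nu=2/s$. This gives (2), and the all-ones vector gives $\sum_j\lambda_j\le(1+\delta)n$. For even $p$ we have $s=1$ and $q=p/2$. □

The exponent is optimal for even $p$. Evaluating (2) in the direction $x$ gives an $\ell_p$ subspace embedding, which needs $\Omega(d^{p/2})$ rows in the worst case (Bennett et al., 1977).

There is also a jump at $p=2$. Take the rows $e_u+e_v$ for $u<v$. When $p>2$, only one of them contributes to (3) at $x=e_u$, $y=e_v$, so all $\binom d2$ rows must be kept.

To obtain a summary, take $\delta=1/8$ and round each weight down to a multiple of $1/8$. Rounding lowers $\nabla^2 f_\lambda$ by at most $\nabla^2f/8$. Integrating along segments shows that $h=\frac89f_\lambda$ makes the summary $\frac32$-stable. Each index and weight takes $O(\log n)$ bits.

### 4.2. Distributed Iterations

Let $f_i$ be the part of $f$ held by worker $i$. For a compact set $K$, define the seminorm $\|v\|_K=\max_{x,x'\in K}\langle v,x-x'\rangle$.

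**Algorithm 1** Iteration with a Stable Summary ($N$ Workers)

> **Input:** $h,\Omega,\kappa$ from the summary, and the query $(g,\Delta)$.
>
> Set $\Delta_t=(1-\frac1{2\kappa})^t\Delta$, $x^0=0$, $v_i^0=0$ and $K_0=\{x\in\Omega: D_h(x,0)\le\Delta\}$.
>
> **for** $t=0,1,2,\dots$ **do**
>
> 1. $x^{t+1}=\arg\min_{x\in K_t}\ \langle\sum_iv_i^t,x\rangle+\kappa D_h(x,x^t)+g(x)$.
> 2. $K_{t+1}=K_t\cap\{x:D_h(x,x^{t+1})\le\Delta_{t+1}\}$.
> 3. In the seminorm $\|\cdot\|_{K_{t+1}}$, fix a public $\frac{\Delta_{t+1}}{2N}$-net of the ball of radius $4\kappa\Delta_{t+1}$. Worker $i$ broadcasts the index of a net point $u_i$ nearest to $\nabla f_i(x^{t+1})-v_i^t$.
> 4. $v_i^{t+1}=v_i^t+u_i$ for all $i$.
>
> **end for**

Steps 1, 2 and 4 use only public information, so only step 3 communicates.

**Theorem 3** (Convergence). *Let $\varphi$ be differentiable, with $\varphi(0)=0$ and $\varphi(t)\to\infty$ as $|t|\to\infty$. Suppose the summary is $\kappa$-stable on a set $\Omega$ containing $x^*$. Then each worker sends at most $\lceil d\log_2(1+16\kappa N)\rceil$ bits per round, and after $T$ rounds*

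$$F(x^{T+1})-F(x^*)\le\kappa\Big(1-\frac1{2\kappa}\Big)^{T+1}\Delta .$$

The proof is in Appendix A.1. It rests on the fact that the sets $K_t$ are nested and always contain $x^*$. Combining the theorem with the preprocessing gives the main positive result, proved in Appendix A.2.

**Theorem 4** (Distributed $\ell_p$ Minimization). *Let $\varphi(t)=|t|^p$.*

*(a) If $p\ge2$ is rational and $q$ is the numerator of $p/2$, there is a summary of size $C_p\,d^q\log^{O(1)}(2d)\log(2n)$ with which every query is solved to every accuracy $\epsilon\in(0,1)$ in $\lceil\log_{3/2}(1/\epsilon)\rceil$ rounds.*

*(b) If $p>2$ is real, $\gamma>0$, and $\epsilon\in(0,1/2]$ is prescribed, there is a summary of size $Cd^{C}(n/\epsilon)^\gamma$, where $C=C(p,\gamma)$, with which every query is solved to accuracy $\epsilon$ in $O_p(\log(n/\epsilon))$ rounds.*

*In both cases each worker sends $O_p(d\log N)$ bits per round.*

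The nets serve only to make the number of bits independent of the conditioning, and we do not claim that they can be searched efficiently. If the workers send their gradients as $d$ real numbers, the nets can be dropped and $K_t$ replaced by $\Omega$. A round then consists of one gradient evaluation and one convex problem involving only $g$ and the summary.

## 5. General Losses

Within a natural class, the losses covered by Theorem 2 are essentially the only ones with a small stable summary. We write $\asymp$ for equality up to positive constant factors.

**Theorem 5** (Classification). *Let $\varphi\not\equiv0$ be convex, with $\varphi(0)=\varphi'(0)=0$ and $\varphi'$ locally absolutely continuous. Suppose $\varphi''$ is semialgebraic and monotone on each of $(-\infty,0)$ and $(0,\infty)$.*

*(a) If $\varphi''(t)\asymp|t|^\alpha+|t|^\beta$ for some $0\le\alpha\le\beta$, then every $A$ has a $\kappa$-stable summary of size $\mathrm{poly}(d)\log(2n)$. The polynomial and $\kappa$ depend only on $\varphi$.*

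*(b) Otherwise, for every $\kappa$ and $n\ge2$, a scheme that gives $\kappa$-stable summaries for all $n\times4$ matrices must have size at least $n/2$.*

No rank condition is imposed in this theorem. The proof is in Appendix A.3.

## 6. Applications

Both examples take $p\ge2$ rational. In each, the summary itself supplies a suitable $\Delta$, because $h\le f\le\frac32h$.

### 6.1. Example I: Regularized $\ell_p$ Regression

Consider minimizing $\|Ax-b\|_p^p+R(x)$, where $R\ge0$ is closed and convex and $[A,b]$ has full column rank. For instance, $R$ may be an $\ell_1$ penalty with sign constraints.

Preprocess $[A,b]$, and let $g$ be $R$ together with the constraint that the last coefficient equals $-1$. Then $\Delta=\frac32\min(h+g)$ satisfies $f(x^*)\le\Delta\le\frac32F(x^*)$. One summary therefore gives relative error $\epsilon$ in $O(\log(1/\epsilon))$ rounds for every penalty and every tuning parameter.

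### 6.2. Example II: Minimum Norm Solutions with Distributed Features

Let $1/p+1/p^*=1$, and consider $\min\{\|z\|_{p^*}:A^\top z=b\}$, whose features are split among the workers. Its dual is solved by minimizing $F(x)=f(x)-b^\top x$.

By homogeneity, $F(x^*)=-(p-1)f(x^*)$, and $\Delta=\max_x(b^\top x-h(x))/(p-1)$ lies between $f(x^*)$ and $\frac32f(x^*)$. After one preprocessing of $A$, the dual is thus solved to relative error $\epsilon$ in $O(\log(1/\epsilon))$ rounds for every right-hand side.

## 7. Discussion

One-time preprocessing does not require a constant Hessian. It succeeds when the curvature of the loss grows like a rational power, and it fails when the curvature decays polynomially in a tail.

Three questions remain open.

1. For rational $p>2$ that is not an even integer, the number of rows needed for (2) lies between $d^{\max(2,p/2)}$ and roughly $d^q$. For irrational $p$, we do not know whether $\mathrm{poly}(d)$ rows suffice at all accuracies.
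2. Theorem 1 allows an arbitrary summary but keeps the remaining rows in place. It does not cover preprocessing that moves or re-encodes the entire data set.
3. We have not optimized the exponent $1/7$ and do not know the right one.

## References

Adil, D., Kyng, R., Peng, R., and Sachdeva, S. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.

Adil, D., Bullins, B., Kyng, R., and Sachdeva, S. Almost-linear-time weighted $\ell_p$-norm solvers in slightly dense graphs via sparsification. *ICALP*, 2021.

Alimisis, F., Davies, P., and Alistarh, D. Communication-efficient distributed optimization with quantized preconditioners. *ICML*, 2021.

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

Bennett, G., Dor, L. E., Goodman, V., Johnson, W. B., and Newman, C. M. On uncomplemented subspaces of $L_p$, $1<p<2$. *Israel J. Math.*, 26, 1977.

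Candès, E., Jiang, Q., and Pilanci, M. Randomized alternating direction methods for efficient distributed optimization. Manuscript.

Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. P., and Ye, G. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

Hendrikx, H., Xiao, L., Bubeck, S., Bach, F., and Massoulié, L. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.

Jambulapati, A., Lee, J. R., Liu, Y. P., and Sidford, A. Sparsifying generalized linear models. *STOC*, 2024.

Lewis, D. R. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63, 1978.

Lu, H., Freund, R. M., and Nesterov, Y. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 28, 2018.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22, 1993.

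Pilanci, M. and Wainwright, M. J. Iterative Hessian sketch. *JMLR*, 17, 2016.

Schechtman, G. Tight embedding of subspaces of $L_p$ in $\ell_p^n$ for even $p$. *Proc. AMS*, 139, 2011.

Schechtman, G. and Zvavitch, A. Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$. *Math. Nachr.*, 227, 2001.

Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Talagrand, M. Transportation cost for Gaussian and other product measures. *GAFA*, 6, 1996.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

Tsitsiklis, J. N. and Luo, Z.-Q. Communication complexity of convex optimization. *J. Complexity*, 3, 1987.

## A. Missing Proofs

### A.1. Proof of Theorem 3

The set $K_0$ is compact, because $\kappa D_h(x,0)\ge f(x)$ on $\Omega$ and $f$ is coercive. We prove by induction that

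$$x^*\in K_t,\qquad \|\nabla f_i(x^t)-v_i^t\|_{K_t}\le\frac{\Delta_t}{2N}\quad\text{for all }i. \tag{4}$$

For $t=0$ this follows from $\nabla f_i(0)=0$ and $D_h(x^*,0)\le f(x^*)\le\Delta$.

Assume (4), and put $v=\sum_iv_i^t$. The optimality condition in step 1 gives

$$\langle v,x^{t+1}-x^*\rangle+g(x^{t+1})-g(x^*)\le\kappa\big[D_h(x^*,x^t)-D_h(x^*,x^{t+1})-D_h(x^{t+1},x^t)\big].$$

Stability gives

$$f(x^{t+1})-f(x^*)\le\langle\nabla f(x^t),x^{t+1}-x^*\rangle+\kappa D_h(x^{t+1},x^t)-D_h(x^*,x^t).$$

Add the two inequalities and use $\|\nabla f(x^t)-v\|_{K_t}\le\Delta_t/2$ to get

$$F(x^{t+1})-F(x^*)+\kappa D_h(x^*,x^{t+1})\le(\kappa-1)\Delta_t+\tfrac12\Delta_t=\kappa\Delta_{t+1}.$$

This proves the error bound and shows that $x^*\in K_{t+1}$.

It remains to check the quantization. Up to an additive constant, the linear function $x\mapsto\langle\nabla f_i(x^{t+1})-\nabla f_i(x^t),x\rangle$ equals $D_{f_i}(x,x^t)-D_{f_i}(x,x^{t+1})$. Since $0\le D_{f_i}\le\kappa D_h$, its oscillation on $K_{t+1}$ is at most $\kappa(\Delta_t+\Delta_{t+1})$. Using $K_{t+1}\subset K_t$ and $\Delta_t\le2\Delta_{t+1}$, we obtain

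$$\|\nabla f_i(x^{t+1})-v_i^t\|_{K_{t+1}}\le\kappa(\Delta_t+\Delta_{t+1})+\frac{\Delta_t}{2N}\le4\kappa\Delta_{t+1}.$$

Step 3 therefore restores (4). By the volume bound, the net can be chosen with at most $(1+16\kappa N)^d$ points. □

### A.2. Proof of Theorem 4

Part (a) follows from Theorems 2 and 3 with $\kappa=3/2$.

For part (b), rescale the query by homogeneity so that $\Delta=1$. Put

$$\alpha=p-2,\quad \tau=\Big(\frac{\epsilon}{4n}\Big)^{1/\alpha},\quad R=\sqrt{2n},\quad \Lambda=R/\tau,\quad \tilde\varphi(t)=|t|^p+\tau^\alpha t^2,$$

and let $\tilde f$ be the objective with loss $\tilde\varphi$.

*Restricting the domain.* By Theorem 2 with exponent 2, the summary can include a quadratic form $Q$ with $Q(x)\le\|Ax\|_2^2\le2Q(x)$. Let $\Omega=\{Q\le n\}$. It contains $x^*$, because $\|Ax^*\|_\infty\le1$. On $\Omega$ we have

$$\|Ax\|_2\le R,\qquad 0\le\tilde f-f\le\epsilon/2,\qquad \tilde f\le R^p+1.$$

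It is thus enough to minimize $\tilde f+g$ over $\Omega$ to within $\epsilon/2$. Given a summary that is $C_p$-stable for $\tilde f$ on $\Omega$, Theorem 3 does this in $O_p(\log(n/\epsilon))$ rounds.

*Bounding the influence of each row.* Fix $\eta>0$ and a rational $\alpha'>0$ with $0\le\alpha-\alpha'\le\eta$. Define

$$\sigma_j=\sup_{x,y}\frac{|a_j^\top x|^{\alpha'}(a_j^\top y)^2}{\sum_i|a_i^\top x|^{\alpha'}(a_i^\top y)^2}+\sup_y\frac{(a_j^\top y)^2}{\|Ay\|_2^2},$$

where the suprema are over nonzero denominators. By (3) and (E2), $\sum_j\sigma_j\le d^{q'}+d$, where $q'$ is the numerator of $(\alpha'+2)/2$.

We have $\tilde\varphi''(t)\asymp\max(|t|,\tau)^\alpha$, with constants depending only on $p$. The ratio $\tilde\varphi''(t)/(|t|^{\alpha'}+\tau^{\alpha'})$ therefore varies by at most a factor $C_p\Lambda^\eta$ on $[-R,R]$. Hence

$$\tilde\varphi''(a_j^\top x)\,a_ja_j^\top\preceq C_p\Lambda^\eta\sigma_j\,\nabla^2\tilde f(x)\qquad\text{for all }x\in\Omega .$$

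*Sampling.* Keep row $j$ independently with probability $\pi_j=\min\{1,\ \beta C_p\Lambda^\eta\sigma_j+1/n\}$, and give it weight $1/\pi_j$. For fixed $x\in\Omega$, the matrix Chernoff bound (Tropp, 2012) places the sampled Hessian between $\frac12\nabla^2\tilde f(x)$ and $\frac32\nabla^2\tilde f(x)$, except with probability $2de^{-\beta/10}$.

The set $\Omega$ has a $\tau$-net in the norm $\|Ax\|_\infty$ with at most $(3\Lambda)^d$ points. With $\beta=O(d\log(3\Lambda))$, the Hessian bound holds on the whole net with probability at least $3/4$. Moving $t$ by at most $\tau$ changes $\max(|t|,\tau)$ by at most a factor 2. So the bound extends to all of $\Omega$, with constants depending only on $p$.

By Markov's inequality, some successful sample has $O_p(d^{q'+1}\Lambda^\eta\log(3\Lambda))$ rows. Round its weights, which lie in $[1,n]$, to powers of two. Since $\Lambda\le(n/\epsilon)^{O_p(1)}$, a sufficiently small $\eta$ gives the stated size. □

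### A.3. Proof of Theorem 5

A positive semialgebraic function is asymptotic to a multiple of a rational power, both at $0^+$ and at $\infty$. In part (a) the exponents are therefore rational. Take $h$ to be a suitable multiple of the sum of the two functions that Theorem 2 provides for $p=\alpha+2$ and $p=\beta+2$.

For part (b), let $w(t)$, for $t\ne0$, be the average of the one-sided limits of $\varphi''$ at $t$. Then $\psi(t,z)/z^2\to w(t)$ as $z\to0$. Put $\eta=1/(2\kappa n)$. A *selector* is an $n\times n$ matrix $(u_{ij})$ of rank at most 3 with nonzero entries, together with numbers $c_j>0$, such that

$$w(u_{ii})>0,\qquad c_jw(u_{ij})\le\eta\,c_iw(u_{ii})\quad\text{for } j\ne i.$$

*A selector forces a large summary.* Write $u_{ij}=b_j^\top\xi_i$ with $b_j,\xi_i\in\mathbb R^3$. For $I\subset[n]$, let $A_I$ have $j$-th row $(b_j,\sqrt{c_j})$ if $j\in I$, and zero otherwise. At $x=(\xi_i,0)$,

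$$\lim_{z\to0}\frac{D_f(x+ze_4,x)+D_f(x-ze_4,x)}{z^2}=\sum_{j\in I}c_jw(u_{ij}).$$

This is at least $c_iw(u_{ii})$ if $i\in I$, and at most $c_iw(u_{ii})/(2\kappa)$ otherwise. So a $\kappa$-stable summary determines $I$. These matrices have at most $2^M\cdot2^M$ summaries of size $M$, which gives $M\ge n/2$.

*Without a selector, we are in case (a).* Try $u_{ij}=t+s(i-j)^2$ and $c_j=1$. Since this is not a selector,

$$w(t)\le\eta^{-1}\sup\{w(t+s\ell):1\le \ell\le n^2\} \tag{5}$$

whenever $t\neq0$ and none of the points $t+s\ell$ is zero.

If $w$ is nonincreasing on $(0,\infty)$, then (5) with $s>0$ shows that it is within a constant factor of a constant there. If $w$ is nondecreasing there, then (5) with $s=-t/(2n^2)$, iterated, gives $w(2t)\le Cw(t)$. The same reasoning applies on $(-\infty,0)$. Taking $s=-2t$ now gives $w(t)\le C'w(-t)$.

Since $w\not\equiv0$, it follows that $w$ is positive and $w(t)\asymp w(-t)$. Consequently $w(t)\asymp|t|^\alpha$ for $|t|\le1$ and $w(t)\asymp|t|^\beta$ for $|t|\ge1$, for some $\alpha,\beta\ge0$.

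If $\alpha>\beta$, take $u_{ij}=K^{i-j}$ and $c_j=K^{j(\alpha+\beta)/2}$. Then $c_jw(u_{ij})/c_i\asymp K^{-|i-j|(\alpha-\beta)/2}$, which is a selector for large $K$. Hence $\alpha\le\beta$, and $w(t)\asymp|t|^\alpha+|t|^\beta$. □

## B. Proof of Theorem 1

### B.1. An Information Bound

Logarithms are natural, and $\mathsf h$ denotes differential entropy. For a random vector $X$, let $\mathcal D(X\mid W)$ be the expected Kullback–Leibler divergence of its conditional law from the standard Gaussian law. We use three standard facts.

- **Chain rule.** $\mathcal D(X\mid W,W')=\mathcal D(X\mid W)+I(X;W'\mid W)$.
- **Variational inequality.** $\mathbb E\,\Phi(X,W)\le\mathcal D(X\mid W)+\mathbb E\log\mathbb E_\zeta e^{\Phi(\zeta,W)}$, where $\zeta$ is standard Gaussian.
- **Transport inequality.** $\big|(\mathbb E\|X\|^2)^{1/2}-(\dim X)^{1/2}\big|\le\sqrt{2\mathcal D(X)}$, a consequence of Talagrand (1996).

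Consider $k\times k$ matrices $G_t^j$, for $t\le L$ and $j\le r$, and define

$$z_0^j=e_1,\qquad z_t^j=G_t^jz_{t-1}^j/\|z_{t-1}^j\| .$$

Write $G_t$ and $z_t$ for the tuples over $j$. Let $\mu$ be the law under which all matrix entries are independent standard Gaussians.

**Lemma 6.** *Let $L\ge2$ and $k\ge100L^2$. Suppose the matrices have a joint law $\nu$ with $\mathrm{KL}(\nu\|\mu)\le S$. One worker holds the $G_t$ with odd $t$, and the other those with even $t$. They run a deterministic protocol with $L-1$ rounds, whose transcript $\Pi$ has $H$ bits. Put*

$$P=\Big\lfloor\frac{k}{100L^2}\Big\rfloor,\qquad \omega=\frac{H+(P+1)S}{Prk}.$$

*If $\omega\le1/2$, then under $\nu$,*

$$\mathcal D(z_L\mid\Pi)\le rk\Big(\frac1{50}+10L\sqrt\omega\Big).$$

*Proof.* Let $Y_t$ be the input of the worker that does not hold $G_t$, and let $\Pi_{<t}$ denote the first $t-1$ rounds. Set

$$\delta_t=\mathcal D(z_t\mid Y_t,\Pi_{<t},z_{<t}).$$

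Under $\mu$, the vector $z_t$ is standard Gaussian and independent of $(G_u)_{u\ne t}$. Therefore $\delta_1\le S$, $\mathcal D(z_t)\le S$, and $\delta_t\le S+H<\infty$. Note also that $S\le\omega rk$.

*Step 1: conditioning.* Fix $t<L$, and write $G=G_{t+1}$, $z=z_t$ and $z'=z_{t+1}$. Let $W$ consist of $\Pi_{<t}$, $z_{<t}$ and the round-$t$ message of the worker holding $G$.

Both $W$ and $(W,z)$ are built by successively revealing a function of one input and of what has already been revealed. So under $\mu$ the two inputs are conditionally independent given either one. Mutual information is at most the divergence from any product law. Hence, under $\nu$,

$$I(Y_t;Y_{t+1}\mid W)\le S,\qquad I(Y_t;Y_{t+1}\mid W,z)\le S .$$

The other round-$t$ message and the vector $z$ are functions of $(Y_{t+1},W)$, while $z'$ is a function of $(Y_t,z)$. This gives

$$\delta_{t+1}\le\mathcal D(z'\mid z,W)+S,\qquad I(G;z\mid W)\le S. \tag{6}$$

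Moreover, $(G,W)$ is a function of $(Y_t,\Pi_{<t},z_{<t})$, and $G$ is independent of $z_{<t}$ under $\mu$. Thus

$$\mathcal D(z\mid G,W)\le\delta_t,\qquad \mathcal D(G\mid W)\le S+H. \tag{7}$$

*Step 2: independent copies.* Let $Z=(z^{(1)},\dots,z^{(P)})$ be conditionally independent copies of $z$ given $(G,W)$. Let $Z'$ collect the corresponding copies of $z'$. By (6) and (7),

$$\mathcal D(G\mid Z,W)\le\mathcal D(G\mid W)+P\,I(G;z\mid W)\le Prk\,\omega .$$

For each $j$, let $O^j\in\mathbb R^{k\times P}$ be the Gram–Schmidt basis of the $P$ copies of $z^j$. Let $s_b^j$ be the squared distance from the $b$-th normalized copy to the span of the earlier copies. Put $V=(G^jO^j)_j$. Data processing gives $\mathcal D(V\mid Z,W)\le Prk\,\omega$.

Given $Z$, the tuple $Z'$ is a linear image of $V$ with Jacobian $\prod_{j,b}(s_b^j)^{k/2}$. Subadditivity of entropy yields

$$P\,\mathsf h(z'\mid z,W)\ge\mathsf h(Z'\mid Z,W)=\mathsf h(V\mid Z,W)+\frac k2\sum_{j,b}\mathbb E\log s_b^j .$$

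In terms of divergences, this gives

$$\mathcal D(z'\mid z,W)\le rk\,\omega+\frac12\Big(\mathbb E\|z'\|^2-\frac{\mathbb E\|V\|^2}{P}\Big)+\frac{k}{2P}\sum_{j,b}\mathbb E\log\frac1{s_b^j}. \tag{8}$$

By the transport inequality, the middle term is at most

$$\frac{rk}2\big[(1+\sqrt{2\omega})^2-(1-\sqrt{2\omega})^2\big]=2\sqrt{2\omega}\,rk.$$

*Step 3: the copies are nearly orthogonal.* Let $\lambda=(1-\frac1{2L})\frac k2$. For a uniformly random unit vector, the squared distance $s$ to a fixed subspace of dimension $b-1$ has the Beta law with parameters $a_1=\frac{k-b+1}2$ and $a_2=\frac{b-1}2$. (For $b=1$ it equals 1.) For $b\le P$ we have $a_1-\lambda\ge k/(8L)\ge1$. Using $\log x-1/x\le(\log\Gamma)'(x)\le\log x$,

$$\log\mathbb E\,s^{-\lambda}=\log\frac{\Gamma(a_1+a_2)\,\Gamma(a_1-\lambda)}{\Gamma(a_1)\,\Gamma(a_1+a_2-\lambda)}\le a_2\big(\log(4L)+1\big)\le PL .$$

Conditional independence and (7) give $\mathcal D(z^{(b)}\mid z^{(1)},\dots,z^{(b-1)},W)\le\delta_t$. The variational inequality then shows, for each $b$, that

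$$\lambda\sum_j\mathbb E\log\frac1{s_b^j}\le\delta_t+rPL .$$

*Step 4: the recursion.* Substitute these bounds into (8) and (6), and use $2\omega+2\sqrt{2\omega}\le5\sqrt\omega$. We get

$$\frac{\delta_{t+1}}{rk}\le\Big(1-\frac1{2L}\Big)^{-1}\Big(\frac{\delta_t}{rk}+\frac{PL}k\Big)+5\sqrt\omega .$$

Since $\delta_1\le\omega rk$ and $(1-\frac1{2L})^{-L}\le2$, it follows that

$$\frac{\delta_L}{rk}\le2L\Big(\frac{PL}k+5\sqrt\omega\Big)\le\frac1{50}+10L\sqrt\omega.$$

Finally, $\mathcal D(z_L\mid\Pi)\le\delta_L$. □

### B.2. The Reduction

Suppose that $B\le cd^2/T^6$. Since $B\ge1$, we have $T^3\le\sqrt c\,d$. For small $c$, the parameters of Section 3 therefore satisfy

$$k\ge\frac d{6T},\qquad k\ge1600L^2,\qquad r_0\ge \frac n{4Lk}\ge\frac n{4d}.$$

Complete the rows (1) to an $n\times d$ matrix by adding a unit row for each unused coordinate, and then zero rows. This matrix has full column rank almost surely. On inputs outside its guarantee, define the scheme arbitrarily.

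For query $i$, let $g$ be the indicator of the set on which $\xi=(i^2,i,1)$, $y_0=e_1$, $\|y_t\|\le2$ for all $t$, and the unused coordinates vanish. Define

$$Q_i(y)=\sum_{t=1}^L\big\|y_t-G^i_ty_{t-1}/\sqrt k\big\|^2,\qquad y_t^\circ=k^{-t/2}G^i_t\cdots G^i_1e_1 .$$

Each of the following events has probability at least $0.99$.

1. All Gaussian entries are at most $n$ in absolute value.
2. $\frac12\le\|y_t^\circ\|^2\le\frac32$ for all $t$. This follows from Kolmogorov's inequality, because $\|y^\circ_t\|^2$ is a martingale with final variance $(1+2/k)^L-1\le4L/k$.
3. $\sum_{t=1}^L\|k^{-(L-t)/2}G^i_L\cdots G^i_{t+1}\|_F^2\le100d$. This follows from Markov's inequality, because each term has mean $k$.

*A correct answer reveals the direction of $y_L^\circ$.* Assume all three events. For feasible $x$, the second term in (1) is at most 1 in absolute value.

Let $f_0$ be the value of $f$ at $\xi=(i^2,i,1)$ with all other coordinates zero. It does not depend on the Gaussian entries. Each pair of rows in (1) contributes one term $\psi(\varsigma\tau(i-j)^2,\cdot)$ to $f(x)-f_0$. Group $i$ contributes at least $c_1\theta^2Q_i(y)$, and it contributes zero at $y^\circ$. The other groups together contribute between $0$ and $nc_2\tau^{-c_3}$.

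Put $\rho=c_1\theta^2/(2000d)$, and choose $\tau=n^{O(1)}$ with $\tau\ge u_0$ and $nc_2\tau^{-c_3}\le\rho$. Since $y^\circ$ is feasible, $F(x^*)\le f_0+\rho$, and we announce $\Delta=f_0+\rho$.

The second differences of $\varphi$ are bounded along its flat tail, so it grows at most quadratically there. Thus $\Delta\le n^{O(1)}$. For $C$ large enough, the entries of $A$ are at most $n^C$ and $\epsilon\Delta\le\rho$.

A correct answer $\hat y$ then has $c_1\theta^2Q_i(\hat y)\le2\rho$. Unrolling the recursion and using Cauchy–Schwarz with event 3,

$$\|\hat y_L-y_L^\circ\|^2\le100d\,Q_i(\hat y)\le\frac1{10}.$$

Say that group $i$ *succeeds* if the cosine between $\hat y_L$ and $z_L^i$ is at least $1/2$. The vector $y_L^\circ$ is a positive multiple of $z_L^i$, and $\|y_L^\circ\|^2\ge1/2$. Hence every group succeeds with probability at least $0.97\cdot\frac23>0.64$.

*Removing the summary.* Fix the randomness of the scheme so that the expected number of successful groups is at least $0.64r_0$. Condition on the summary string and on all matrices of the groups touched by the summary rows. There are at most $M\le r_0/100$ such groups.

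By the chain rule, the conditional law of the remaining matrices has expected divergence at most $M$ from the Gaussian law. By Markov's inequality, we can fix a conditioning under which this divergence is at most $S=100M$ and at least half of the remaining groups succeed in expectation. The number $r$ of remaining groups satisfies $rk\ge n/(5L)$.

Run the $r$ corresponding queries in parallel. This is a deterministic protocol with $T=L-1$ rounds and $H=rB$ bits. In Lemma 6 we have $P\ge k/(200L^2)$, so

$$L^2\omega\le\frac{200L^4B}{k^2}+\frac{1000L^3M}{n}=O(c).$$

For small $c$, the lemma gives $\mathcal D(z_L\mid\Pi)<rk/20$.

On the other hand, a standard Gaussian vector in $\mathbb R^k$ has cosine at least $1/2$ with a fixed direction with probability at most $e^{-k/8}$. Apply the variational inequality to $k/8$ times the number of successful groups. This gives

$$\mathcal D(z_L\mid\Pi)\ge\frac k8\cdot\frac r2-r\log2\ge\frac{rk}{20},$$

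which is a contradiction. □
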